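\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sI}{\mathcal{I}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Optimal Approximation in Multi-Task Subset Selection\\ with a Growing Number of Tasks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the selection of a single subset that performs well on each of $n$ submodular tasks, under a cardinality or matroid constraint on $N$ elements. For an arbitrary budget, the known algorithm with the optimal ratio $1-1/\ee$ enumerates $N^{\Omega(n)}$ partial solutions. We remove this enumeration, at no loss in the ratio, for a class that contains coverage, facility location, sums of weighted matroid rank functions, and log-determinant information gain. Our algorithm uses only value and independence queries, and attains $1-1/\ee-\epsilon$ on all tasks at once in time $g(n,\epsilon)N^{O(1)}$. For explicit coverage tasks under a cardinality constraint, we reduce the dependence on $n$ to $2^{O_\epsilon(n\log^4 n)}$. Both guarantees carry over to distributionally robust selection, for every statistical distance and every radius. In the coverage case the ratio is optimal, and the exponent is optimal up to its logarithmic factors, under standard complexity assumptions. The main tool is a dimension-free inequality: if the Poisson extension of a task is nearly linear on a segment, then every element has nearly the same marginal return at both ends.
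\end{abstract}

\section{Introduction}\label{sec:intro}

Sensor placement, data summarization and influence maximization all ask for a small set that maximizes a monotone submodular function. For a single function the problem is well understood. The ratio $1-1/\ee$ is attainable under a cardinality constraint \cite{NWF} and under any matroid constraint \cite{CCPV}, and improving it is NP-hard already for coverage functions \cite{Feige}.

Often one selection must serve several tasks $f_1,\dots,f_n$. Let $\sN$ be a ground set of size $N$, and let $\sI$ be the family of independent sets of a matroid $\sM$ on $\sN$. The basic example is $\sI=\{S:|S|\le K\}$. The \emph{worst-case formulation} \cite{RSOS} is
\begin{equation}\label{eq:worst}
\max_{S\in\sI}\ \min_{i\in[n]} f_i(S).
\end{equation}
Kaya and Hashemi \cite{KH} localize the adversary around a reference distribution $Q$ in the simplex $\Delta_n$. For a statistical distance $D$, they consider the constrained and the regularized formulations
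\begin{gather}
\max_{S\in\sI}\ \min_{P\in\Delta_n:\,D(P\|Q)\le R}\ \sum_{i}P_if_i(S),\label{eq:hard}\\
\max_{S\in\sI}\ \min_{P\in\Delta_n}\ \sum_{i}P_if_i(S)+\lambda D(P\|Q).\label{eq:soft}
\end{gather}
For relative entropy and a cardinality constraint, they show that greedy selection applies to \eqref{eq:soft}. Its additive error is proportional to $\ee^{\mathrm{OPT}/\lambda}-1$, so the guarantee disappears as more robustness is requested. They give no approximation ratio for \eqref{eq:hard}.

All three formulations reduce to the following \emph{target formulation}. We are given numbers $V_1,\dots,V_n\ge0$ and are promised that some $O\in\sI$ has $f_i(O)\ge V_i$ for all $i$. An \emph{$\alpha$-solution} is a set $S\in\sI$ with $f_i(S)\ge\alpha V_i$ for all $i$.

Chekuri, Vondr\'ak and Zenklusen \cite{CVZ} find a $(1-1/\ee-\epsilon)$-solution by enumerating the most valuable elements of $O$ for every task. This takes time $N^{\Omega(n)}$. Udwani \cite[Section 2.1]{Udwani} raised the question of whether, for a general matroid, one can avoid the enumeration and keep the guarantee.

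\subsection{Contribution}

We answer this question affirmatively for the tasks that we call \emph{Gram-submodular}. These are the tasks whose matrices of pairwise redundancies are positive semidefinite (Definition~\ref{def:gram}). The class includes coverage, facility location, influence spread, weighted matroid ranks and the information gain of scalar Gaussian sensors, and it is closed under sums. In particular, it contains the ground coverage and image summarization objectives of \cite{KH}.

\begin{theorem}\label{thm:main}
Let $f_1,\dots,f_n$ be Gram-submodular functions given by value oracles, and let $\sM$ be a matroid given by an independence oracle. A randomized algorithm finds a $(1-1/\ee-\epsilon)$-solution with probability at least $2/3$ in time $g(n,\epsilon)N^{O(1)}$, where the exponent of $N$ is an absolute constant and
\begin{enumerate}[label=\bfseries(\roman*),itemsep=0pt]
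\item $g(n,\epsilon)=2^{2^{\poly(n/\epsilon)}}$ in general;
\item $g(n,\epsilon)=2^{\poly(n/\epsilon)}$ if all tasks are coverage functions.
\end{enumerate}
\end{theorem}

The optimal ratio is therefore attainable in polynomial time for an unbounded number of tasks, with no assumption on the rank. Under the cardinality constraint of \cite{RSOS,KH}, we nearly determine how many coverage tasks can be handled.

\begin{theorem}\label{thm:fast}
For $n\ge2$ explicitly given coverage functions and any cardinality bound $K$, a randomized algorithm finds a $(1-1/\ee-\epsilon)$-solution with probability at least $2/3$. Its running time is $2^{O_\epsilon(n\log^4n)}$ times a fixed polynomial in the input size.
\end{theorem}

This time is polynomial for $n=O(\log N/(\log\log N)^4)$. In Section~\ref{sec:dro} we transfer both theorems to \eqref{eq:worst}--\eqref{eq:soft}. We also show that, under the randomized Exponential Time Hypothesis, time $2^{o(n)}N^{O(1)}$ gives no positive ratio for \eqref{eq:hard} at any fixed relative-entropy radius.

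The results concern approximability, and the algorithms are not meant to be practical. They do not cover arbitrary submodular functions, nor the weak-submodular estimation error considered in \cite{KH}.

\subsection{Related Works and Significance}

\textbf{Robust submodular optimization.}
Krause et al.\ \cite{RSOS} show that \eqref{eq:worst} is inapproximable for unrestricted $n$, and give an algorithm that exceeds the budget. The results of \cite{CVZ}, and those of \cite{BCK} for the covering version, take $n$ to be constant. Under a cardinality constraint, enumeration can be avoided when the budget is much larger than the number of tasks. The condition is $n=o(K/\log^3K)$ in \cite{Udwani} and $K=\Omega(\epsilon^{-3}n\log n)$ in \cite{SM}. These algorithms reserve a few elements for each task, which a small budget or a matroid may not allow. Parameterized algorithms for coverage under fairness or matroid constraints \cite{Inamdar,HW} use the rank or the amount covered as a parameter. Our only parameters are $n$ and $\epsilon$.

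\textbf{Distributionally robust optimization.}
The algorithms of \cite{CLSS,SWJ} attain $1-1/\ee$ with a distribution over sets. Their guarantee is for the expected utility of each task, and every set in the support may fail some task completely. We return a single feasible set, as \eqref{eq:hard} requires.

\textbf{Techniques.}
Dughmi, Roughgarden and Yan \cite{DRY} proved that the Poisson extension of a matroid rank sum is concave, using the semidefiniteness condition that we take as a definition. We use this concavity as a potential, which limits how much must be guessed about $O$. The argument is in the spirit of energy-increment proofs of regularity lemmas \cite{FK}. We also use swap rounding \cite{CVZ}, disjoint greedy sets as in \cite{OSU}, and a simple case of matroid representative sets (see \cite{HW}).

\section{Preliminaries and Background}

We write $S+e$ for $S\cup\{e\}$ and $S-e$ for $S\setminus\{e\}$. The marginal return of $A$ given $S$ is $\Delta_f(A\mid S)=f(S\cup A)-f(S)$. All tasks are normalized, monotone nondecreasing and submodular. That is, $f(\emptyset)=0$, and $\Delta_f(e\mid S)$ is nonnegative and nonincreasing in $S$. We assume $\epsilon\le1/2$.

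\begin{definition}[Coverage function]
A coverage function has the form $f(S)=\mu(C(S))$. Here $\mu$ is a nonnegative measure on a finite universe, each $C(e)$ is a subset of the universe, and $C(S)=\bigcup_{e\in S}C(e)$.
\end{definition}

\begin{definition}[Gram-submodularity]\label{def:gram}
The redundancy matrix of $f$ at $Y\subseteq\sN$ is
\[
M_Y(e,e')=f(Y+e)+f(Y+e')-f(Y)-f(Y+e+e'),\qquad e,e'\in\sN.
\]
A task is Gram-submodular if $M_Y$ is positive semidefinite for every $Y$.
\end{definition}

The entries of $M_Y$ are nonnegative, and its diagonal entries are $\Delta_f(e\mid Y)$.

\begin{definition}[Poisson extension]
For $y\in\R_{\ge0}^{\sN}$, let $\Pi(y)$ contain each $e$ independently with probability $1-\ee^{-y_e}$. For $X\subseteq\sN$, put $F^X(y)=\E f(X\cup\Pi(y))$, and let $F=F^\emptyset$.
\end{definition}

Raising $y_e$ by $t$ adds $e$ to $\Pi(y)$ with probability $1-\ee^{-t}$. Hence
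\begin{equation}\label{eq:deriv}
\partial_eF^X(y)=\E\,\Delta_f(e\mid X\cup\Pi(y))=F^{X+e}(y)-F^X(y),
\qquad
\nabla^2F^X(y)=-\E\,M_{X\cup\Pi(y)}.
\end{equation}
So $\nabla F^X$ is nonnegative and coordinatewise nonincreasing, and $F^X$ is concave when $f$ is Gram-submodular.

We round fractional solutions with the following result. The multilinear extension of $h$ at $z$ is the expected value of $h$ on a set that contains each $e$ independently with probability $z_e$.

\begin{theorem}[Swap rounding {\cite[Theorem 1.4]{CVZ}}, rescaled]\label{thm:swap}
Swap rounding converts a point $z$ of a matroid polytope, in polynomial time, into a random independent set $S$ in the support of $z$. Let $h$ be monotone submodular with values in $[0,1]$ and marginal returns at most $\tau$ on that support. If its multilinear extension at $z$ equals $\nu$, then
$\Pr[h(S)\le\nu-\epsilon]\le\exp(-\epsilon^2/8\tau)$.
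\end{theorem}

Next, we need to replace an unknown element by one of a few known elements. Let $X\in\sI$ and $C\subseteq\sN$, and let $m$ be an integer. Greedily choose a maximal set $A\subseteq C\setminus X$ subject to $X\cup A\in\sI$ and $|A|\le m+1$. Define $\operatorname{Cand}(C,X,m)=A\cup(C\cap X)$.

\begin{lemma}\label{lem:exchange}
Suppose that $X\cup J\in\sI$ and $o\in J\cap C$, and let $J_0\subseteq J$ have at most $m$ elements. Then there are $e\in\operatorname{Cand}(C,X,m)$ and $Z\subseteq J\setminus J_0$ with $|Z|\le1$ such that $(X+e)\cup((J-o)\setminus Z)\in\sI$.
\end{lemma}
\begin{proof}
If $o\in X$, take $e=o$. Otherwise $o$ is not spanned by the independent set $W=X\cup(J_0-o)$. If $|A|=m+1$, then $X\cup A$ has larger rank than $W$. If $|A|\le m$, then $X\cup A$ spans $o$ by maximality. In both cases some $e\in A$ is not spanned by $W$. Adding $e$ to $X\cup(J-o)$ creates at most one circuit. Such a circuit is not contained in $W+e$, so it can be broken by deleting an element of $(J-o)\setminus(W+e)$.
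\end{proof}

Finally, to \emph{guess} a quantity means to branch over all of its possible values. We analyze one correct branch, and abandon any branch that exceeds the step bound proved for it. Outputs can be checked against the targets, so a constant success probability can be amplified by repetition. We describe computations with real numbers. Polynomially many bits suffice at the cost of slightly larger error constants.

\section{Investigation of Various Task Families}\label{sec:families}

We first verify that the objectives listed in the introduction are Gram-submodular.

\begin{proposition}\label{prop:examples}
Gram-submodular functions are closed under nonnegative combinations and include:
\begin{enumerate}[label=\bfseries(\roman*),itemsep=0pt]
\item coverage functions;
\item weighted rank functions of matroids;
\item $f(S)=\log\det(I+\sum_{e\in S}a_ea_e^\top)$, for arbitrary vectors $a_e$;
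\item $1-\ee^{-f}$, whenever $f$ is Gram-submodular.
\end{enumerate}
If $f$ is a coverage function, then $1-\ee^{-f}$ is a coverage function on a universe of measure one.
\end{proposition}
\begin{proof}
Closure holds because $M_Y$ is linear in $f$.

\textbf{(i)} $M_Y$ is the Gram matrix of the indicators of the sets $C(e)\setminus C(Y)$.

\textbf{(ii)} For a rank function, $M_Y$ is block diagonal, with one all-ones block for each parallel class of the contraction by $Y$. A weighted rank function is a nonnegative combination of rank functions.

\textbf{(iii)} Let $\Sigma=(I+\sum_{e\in Y}a_ea_e^\top)^{-1}$ and $b_e=\Sigma^{1/2}a_e/(1+a_e^\top\Sigma a_e)^{1/2}$. Rows indexed by $Y$ vanish. For distinct $e,e'\notin Y$, the matrix determinant lemma gives
\[
M_Y(e,e')=-\log(1-\ip{b_e}{b_{e'}}^2)=\sum_{k\ge1}\ip{b_e}{b_{e'}}^{2k}/k.
\]
The series defines a positive semidefinite matrix by the Schur product theorem. The true diagonal entry $-\log(1-\|b_e\|^2)$ is at least the diagonal entry $-\log(1-\|b_e\|^4)$ of the series.

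\textbf{(iv)} With $u_e=\exp(-\Delta_f(e\mid Y))$, the redundancy matrix of $1-\ee^{-f}$ has entries
\[
\ee^{-f(Y)}\bigl[(1-u_e)(1-u_{e'})+u_eu_{e'}(\ee^{M_Y(e,e')}-1)\bigr].
\]
It is entrywise nonnegative, and it is positive semidefinite by the Schur product theorem.

For the last claim, mark each point $u$ of the universe independently with probability $1-\ee^{-\mu(u)}$. Then $1-\ee^{-f(S)}$ is the probability that $C(S)$ contains a marked point.
\end{proof}

Facility location, $\sum_u\max_{e\in S}w(u,e)$ with $w\ge0$, is a coverage function by slicing $w$ into level sets. Influence spread in live-edge models is a coverage function as well. The condition is not automatic: it fails for $\min\{2,w(S)\}$ with weights $(1,1,1,2)$.

Part \textbf{(iv)} lets us work with bounded tasks and additive errors. Discard the tasks with $V_i=0$. Replace each remaining $f_i$ by $\tilde f_i=1-\exp(-\epsilon f_i/V_i)$, with target $1-\ee^{-\epsilon}\ge\epsilon-\epsilon^2/2$. Since $f_i/V_i\ge\tilde f_i/\epsilon$,
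\begin{equation}\label{eq:reduction}
\tilde f_i(S)\ge(1-1/\ee)(1-\ee^{-\epsilon})-\epsilon^2/2
\quad\Longrightarrow\quad
f_i(S)\ge(1-1/\ee-\epsilon)V_i.
\end{equation}
After rescaling $\epsilon$, it therefore suffices to achieve $f_i(S)\ge(1-1/\ee)V_i-O(\epsilon)$ for tasks with values in $[0,1]$.

We now prove the inequality on which Theorem~\ref{thm:main} rests. For a concave function $G$, define its \emph{gap}
\[
\Gamma_G(y,y')=2G\bigl(\tfrac{y+y'}2\bigr)-G(y)-G(y')\ge0.
\]

\begin{lemma}[Stability of marginal returns]\label{lem:stable}
Let $f$ be Gram-submodular with values in $[0,1]$, and let $G=F^X$. For all $y,y'\ge0$ and $e\in\sN$,
\[
|\partial_eG(y')-\partial_eG(y)|\le4\,\Gamma_G(y,y')^{1/4}.
\]
\end{lemma}
\begin{proof}
The claim is trivial if the gap is at least $1$. Otherwise fix any $\gamma\in(\Gamma_G(y,y'),1]$, and write $y_t=(1-t)y+ty'$. The matrix $H=-\nabla^2G$ is positive semidefinite with diagonal at most $1$. Thus, for every vector $d$,
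\begin{equation}\label{eq:cs}
|(Hd)_e|\le(d^\top Hd)^{1/2}.
\end{equation}
We move from $y'$ to $y$ in three steps.

First, for $a>0$, Taylor's theorem and concavity give
\[
G(y)+G(y')+a\,\partial_eG(y')-\tfrac{a^2}2
\le G(y)+G(y'+a\one_e)
\le 2G(y_{1/2}+\tfrac a2\one_e)
\le 2G(y_{1/2})+a\,\partial_eG(y_{1/2}).
\]
Taking $a=\sqrt{2\gamma}$ yields $\partial_eG(y')\le\partial_eG(y_{1/2})+\sqrt{2\gamma}$.

Second, let $q(t)=-\frac{d^2}{dt^2}G(y_t)$ and $\theta=\sqrt\gamma/2$. The gap equals $\int_0^1\min\{t,1-t\}q(t)\,dt$, so $\int_\theta^{1/2}q\le\gamma/\theta$. By \eqref{eq:cs} and the Cauchy--Schwarz inequality,
\[
\partial_eG(y_{1/2})-\partial_eG(y_\theta)\le\int_\theta^{1/2}\sqrt{q(t)}\,dt\le\sqrt{\gamma/(2\theta)}=\gamma^{1/4}.
\]

Third, $\psi(t)=G(ty)$ is concave and nondecreasing with values in $[0,1]$. Hence $\psi'(1-\theta)\le2$ and $\psi'(1)\ge0$. Since $y_\theta\ge(1-\theta)y$ and the gradient is nonincreasing,
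\[
\partial_eG(y_\theta)-\partial_eG(y)\le\partial_eG((1-\theta)y)-\partial_eG(y)
\le\int_{1-\theta}^1\sqrt{-\psi''(t)}\,dt\le\sqrt{2\theta}=\gamma^{1/4}.
\]
The three errors sum to at most $4\gamma^{1/4}$. Let $\gamma$ decrease to the gap, and exchange $y$ and $y'$.
\end{proof}

For coverage functions, gaps that do not involve $X$ control the marginal returns for every $X$.

\begin{lemma}\label{lem:cover}
Let $f$ be a coverage function with values in $[0,1]$. For all $X$ and $e$, and all nonnegative vectors $x^l,z^l$,
\[
\Bigl|\partial_eF^X\Bigl(\sum_lx^l\Bigr)-\partial_eF^X\Bigl(\sum_lz^l\Bigr)\Bigr|\le2\sum_l\Gamma_F(x^l,z^l)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $a_l(u)=\exp(-\sum_{e':u\in C(e')}x^l_{e'})$, and define $b_l$ in the same way from $z^l$. Then $\Gamma_F(x^l,z^l)=\int(\sqrt{a_l}-\sqrt{b_l})^2d\mu$. The difference of derivatives is the integral of $\prod_la_l-\prod_lb_l$ over $C(e)\setminus C(X)$, a set of measure at most $1$. The integrand is at most $2\sum_l|\sqrt{a_l}-\sqrt{b_l}|$ in absolute value. Now apply the Cauchy--Schwarz inequality.
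\end{proof}

\section{Regularized Rounding under a Matroid Constraint}\label{sec:matroid}

In this section we prove Theorem~\ref{thm:main}. By \eqref{eq:reduction}, we assume that the tasks take values in $[0,1]$.

We represent each valuable element of $O$ by a distribution over $\sN$. A distribution can be rounded without loss if all elements in its support have the same marginal returns, and we can enforce this by guessing those returns. However, the guess changes the fractional solution, and with it the returns. We therefore always choose a fractional solution that maximizes a concave regularizer. By Lemma~\ref{lem:stable}, the returns can then change substantially only if the maximum drops.

\subsection{Separating the valuable elements}

Let $\tau=\epsilon^2/(8\ln2n)$ and $r=\lceil4/\tau\rceil$. For the analysis, build disjoint sets $B_1,\dots,B_r\subseteq O$ in turn. Start with $B_l=\emptyset$, and add unused elements $o\in O$ as long as some task has $\Delta_{f_i}(o\mid B_l)>\tau/2$. Each addition raises $\sum_if_i(B_l)$ by more than $\tau/2$, so $|B_l|\le2n/\tau$.

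List the elements of $B_1,\dots,B_r$ as $o_1,\dots,o_s$, where $s\le2nr/\tau$. Let $O_0$ be the rest of $O$. The algorithm guesses $s$ and sets
\[
\delta=1/\lceil4(s+1)/\tau\rceil,\qquad \gamma=(\delta/4)^4,\qquad \omega=\gamma/(5n).
\]
It will select a substitute $e_k$ for each $o_k$. Write $X_k=\{e_1,\dots,e_k\}$.

\begin{lemma}\label{lem:core}
Suppose that $\Delta_{f_i}(e_k\mid X_{k-1})\ge\Delta_{f_i}(o_k\mid X_{k-1})-\delta$ for all $i,k$. Then $\Delta_{f_i}(o\mid X_s)\le\tau$ for all $i$ and all $o\in O_0$.
\end{lemma}
\begin{proof}
Fix $i$. The returns $\Delta_{f_i}(e_k\mid X_{k-1})$ sum to at most $1$. So for some $l$, those with $o_k\in B_l$ sum to at most $1/r\le\tau/4$. By submodularity,
\[
\Delta_{f_i}(o\mid X_s)\le\Delta_{f_i}(o\mid B_l)+\sum_{k:\,o_k\in B_l}\Delta_{f_i}(o_k\mid X_{k-1})\le\frac\tau2+\frac\tau4+s\delta\le\tau.\qedhere
\]
\end{proof}

\subsection{The algorithm}

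A \emph{configuration} is a tuple $x=(x^1,\dots,x^{s+1})$ of vectors in $[0,1]^{\sN}$ with $\|x^k\|_1\le1$ for $k\le s$. The vector $x^k$ stands for $o_k$, and $x^{s+1}$ stands for $O_0$. Put $y^k(x)=\sum_{l>k}x^l$ and $\beta_i=(1-1/\ee)V_i-\epsilon$. Define
\begin{gather*}
\Phi_0(x)=-\frac1n\sum_i\bigl(\beta_i-F_i(y^0(x))\bigr)_+^2,\qquad
\Phi_k(x)=\frac1n\sum_iF_i^{X_{k-1}}(y^k(x))\quad(1\le k\le s),\\
\Psi_k=\Phi_0+\sum_{l=1}^k\omega^l\Phi_l .
\end{gather*}
All these functions are concave. Moreover, $\Psi_k$ takes values in $[-1,1]$ and depends on the selections only through $e_1,\dots,e_{k-1}$. The \emph{price} of $e$ at level $k$ is
\[
\pi_k(e;x)=\bigl(\partial_eF_i^{X_{k-1}}(y^k(x))\bigr)_{i\in[n]}\in[0,1]^n.
\]
An \emph{estimate} of a price is a vector in $\{0,\delta,2\delta,\dots,1\}^n$ within $\delta$ of it in every coordinate. Finally, let
\[
\eta=\omega^{s+1},\qquad \Lambda=(s+1)(3/\eta)^s,\qquad m=s+\lceil n\Lambda/\epsilon\rceil .
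\]
An \emph{$\eta$-maximizer} is a feasible point whose value is within $\eta$ of the maximum.

\begin{algorithm}[ht]
\caption{\textsc{Regularized Rounding}}\label{alg:main}
\textbf{Input:} Tasks $f_1,\dots,f_n$, targets $V_1,\dots,V_n$, matroid $\sM$, accuracy $\epsilon$\\
\textbf{Output:} Solution set $S$
\begin{enumerate}[itemsep=2pt]
\item Guess $s$. Let $\sK$ be the polytope of all configurations, and set $j\leftarrow1$.
\item For $k=j,\dots,s$, \emph{visit level $k$}:
\begin{enumerate}[itemsep=0pt]
\item Compute an $\eta$-maximizer $\hat x_k$ of $\Psi_k$ over $\sK$, and estimates $p_k(e)$ of all $\pi_k(e;\hat x_k)$.
\item Guess $p_k(o_k)$ and $(\lfloor\Delta_{f_i}(o_k\mid X_{k-1})/\delta\rfloor)_i$. Let $C_k$ be the set of elements that agree with $o_k$ in both vectors.
\item Add to $\sK$ the constraints $x^k_e=0$ for $e\notin C_k$.
\item Guess $e_k\in\operatorname{Cand}(C_k,X_{k-1},m)$.
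\end{enumerate}
\item Add to $\sK$ the constraints $x^{s+1}_e=0$ whenever $\max_i\Delta_{f_i}(e\mid X_s)>\tau$. Also require the restriction of $x^{s+1}$ to $\sN\setminus X_s$ to lie in the matroid polytope of $\sM/X_s$.
\item Compute an $\eta$-maximizer $x$ of $\Psi_s$ over $\sK$, and estimates $p'_k(e)$ of all $\pi_k(e;x)$.
\item If $\|p'_k(e)-p_k(e)\|_\infty>3\delta$ for some $k,e$, set $j\leftarrow k$ and go to Step 2, \emph{keeping all constraints}.
\item Apply swap rounding in $\sM/X_s$ to $x^{s+1}$, and return the result together with $X_s$.
\end{enumerate}
\end{algorithm}

Each step of Algorithm~\ref{alg:main} takes time $\poly(N,\Lambda,1/\eta)$. Indeed, $\sK$ is described by simple linear constraints and at most $\Lambda$ matroid polytopes, so linear functions can be optimized over it in that time \cite{GLS}. The gradient of $\Psi_k$ has a polynomially bounded Lipschitz constant, and it can be estimated by sampling through \eqref{eq:deriv}. The Frank--Wolfe method with inexact gradients therefore finds an $\eta$-maximizer \cite{Jaggi}. We take enough samples that all maximizers and estimates on the branch under analysis are valid with probability $0.9$, and we assume below that they are.

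\subsection{Analysis}

We show that the algorithm stops, that the optimum survives the added constraints, and that the output is good.

\begin{lemma}\label{lem:stop}
Algorithm~\ref{alg:main} makes at most $\Lambda$ visits.
\end{lemma}
\begin{proof}
The polytope $\sK$ only shrinks, and it always contains $0$. Suppose that Step 5 returns to level $k$. Then the true prices at $\hat x_k$ and $x$ differ by more than $\delta$ for some element and some task $i$. By Lemma~\ref{lem:stable}, the gap of $F_i^{X_{k-1}}$ between $y^k(\hat x_k)$ and $y^k(x)$ exceeds $\gamma$. All other terms of $\Psi_k$ are concave, so
\[
\Gamma_{\Psi_k}(\hat x_k,x)\ge\omega^k\gamma/n=5\omega^{k+1}.
\]
Let $a$ be the maximum of $\Psi_k$ over $\sK$ when $\hat x_k$ was computed, and let $a'$ be its current maximum. We have $\Psi_k(\hat x_k)\ge a-\eta$. Since $0\le\Psi_s-\Psi_k\le2\omega^{k+1}$, we also have $\Psi_k(x)\ge a'-\eta-2\omega^{k+1}$. The midpoint of $\hat x_k$ and $x$ lies in the earlier polytope, so its value is at most $a$. Therefore
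\[
5\omega^{k+1}\le a-a'+2\eta+2\omega^{k+1},
\]
and $a-a'\ge\eta$.

The function $\Psi_k$ stays fixed until level $k-1$ is visited again, and its values lie in $[-1,1]$. So level $k$ is visited at most $3/\eta$ times per visit to level $k-1$. Likewise, level $1$ is visited at most $3/\eta$ times in total. The bound follows.
\end{proof}

For $L\subseteq O_0$, let $x^\circ(L)=(\one_{o_1},\dots,\one_{o_s},\one_L)$.

\begin{lemma}\label{lem:witness}
There is a branch on which, at all times, some $L\subseteq O_0$ satisfies $x^\circ(L)\in\sK$ and $\Phi_0(x^\circ(L))=0$.
\end{lemma}
\begin{proof}
Fix an order of $O$, and let $w_i(o)$ be the marginal return of $o$ in $f_i$ given its predecessors. Then $w_i(O)=f_i(O)\le1$, and $f_i(A)\ge w_i(A)$ for all $A\subseteq O$. Call $o$ \emph{protected} if it is one of $o_1,\dots,o_s$ or if $w_i(o)>\epsilon/\Lambda$ for some $i$. At most $m$ elements are protected.

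Start with $L=O_0$, and make the guesses in Step 2(b) truthfully, so that $o_k\in C_k$. We maintain
\begin{equation}\label{eq:invariant}
X_k\cup\{o_{k+1},\dots,o_s\}\cup L\in\sI
\end{equation}
for $k=0$ and for every level $k$ up to the one most recently visited. In Step 2(d), apply Lemma~\ref{lem:exchange} with $J=\{o_k,\dots,o_s\}\cup L$ and with $J_0$ its protected part. This gives a choice of $e_k$ that satisfies \eqref{eq:invariant} after at most one unprotected element is permanently deleted from $L$. As $L$ only shrinks, \eqref{eq:invariant} remains true at earlier levels.

The point $x^\circ(L)$ satisfies the constraints of Step 2(c) because $o_k\in C_k$. It satisfies those of Step 3 by Lemma~\ref{lem:core} and \eqref{eq:invariant}. All constraints remain satisfied when $L$ shrinks.

At most $\Lambda$ elements are ever deleted, and their total weight under each $w_i$ is at most $\epsilon$. Each remaining element of $O$ belongs to $\Pi(y^0(x^\circ(L)))$ with probability $1-1/\ee$. Hence $F_i(y^0(x^\circ(L)))\ge(1-1/\ee)(V_i-\epsilon)\ge\beta_i$.
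\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(i)} Follow the branch of Lemma~\ref{lem:witness}. Let $x$ be the final configuration, and write $y^k=y^k(x)$. We have $\Psi_s(x)\ge\Psi_s(x^\circ(L))-\eta\ge-\eta$, so $\Phi_0(x)\ge-3\omega$. Since $3n\omega\le\epsilon^2$, this gives $F_i(y^0)\ge\beta_i-\epsilon$ for all $i$.

The test in Step 5 found no discrepancy, so every $\pi_k(e;x)$ is within $4\delta$ of $p_k(e)$. The estimate $p_k$ is constant on $C_k$, which contains $e_k$ and the support of $x^k$. Thus $\pi_k(e;x)\le\pi_k(e_k;x)+8\delta$ coordinatewise on that support. By concavity, $\|x^k\|_1\le1$ and \eqref{eq:deriv},
\begin{align*}
F_i^{X_{k-1}}(y^{k-1})
&\le F_i^{X_{k-1}}(y^k)+\sum_ex^k_e\,\pi_k(e;x)_i\\
&\le F_i^{X_{k-1}}(y^k)+\pi_k(e_k;x)_i+8\delta
=F_i^{X_k}(y^k)+8\delta .
\end{align*}
Summing over $k$ and using $8s\delta\le2\tau\le\epsilon$, we obtain $F_i^{X_s}(x^{s+1})\ge\beta_i-2\epsilon$.

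Since $t\ge1-\ee^{-t}$, the multilinear extension of $f_i(X_s\cup\cdot)$ at $x^{s+1}$ is at least as large. By Step 3, Theorem~\ref{thm:swap} applies, and each task loses more than $\epsilon$ with probability at most $1/(2n)$. So with probability at least $1/2$, the returned independent set satisfies
\[
f_i(S)\ge(1-1/\ee)V_i-4\epsilon\qquad\text{for all }i.
\]
Each visit branches into at most $(1/\delta+1)^{2n}(m+s+1)$ cases. There are at most $\Lambda=2^{\poly(n/\epsilon)}$ visits, which gives the running time.

\textbf{(ii)} By Proposition~\ref{prop:examples}, the transformed tasks are still coverage functions. Replace every $\Psi_k$ by the single function
\[
\Psi(x)=\Phi_0(x)+\frac{\omega}{n(s+1)}\sum_{i=1}^n\sum_{l=1}^{s+1}F_i(x^l).
\]
Take $\eta=\omega^2$ and $\Lambda=3(s+1)/\eta$, and always set $j\leftarrow1$ in Step 5.

Suppose that Step 5 finds a discrepancy at level $k$ in task $i$. Lemma~\ref{lem:cover} and the Cauchy--Schwarz inequality give $\sum_l\Gamma_{F_i}(\hat x_k^l,x^l)\ge\delta^2/(4(s+1))$. Since $\delta(s+1)\le1$, it follows that $\Gamma_\Psi(\hat x_k,x)\ge\omega\gamma/n=5\eta$. As in Lemma~\ref{lem:stop}, the maximum of $\Psi$ has dropped by at least $3\eta$ since $\hat x_k$ was computed.

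The function $\Psi$ never changes, so there are at most $\Lambda=\poly(n/\epsilon)$ visits in total. Lemma~\ref{lem:witness} and the argument for \textbf{(i)} apply as before.
\end{proof}

\section{Coverage Tasks under a Cardinality Constraint}\label{sec:fast}

We now prove Theorem~\ref{thm:fast}. With explicit coverage functions, we can maintain a prediction of what $O$ covers in each task. A guess is needed only when a prediction is wrong, and each task needs only polylogarithmically many corrections.

Apply the transformation in \eqref{eq:reduction}. Then draw $O(\epsilon^{-4}(K\log N+\log n))$ of the random markings from Proposition~\ref{prop:examples} for each task. By Hoeffding's inequality, with probability $0.99$ the empirical coverage functions are within $\epsilon^2/10$ of the transformed tasks on all sets of size at most $K$. Lower the targets by this amount and rescale $\epsilon$. We may thus assume that $f_i(S)=\mu_i(C_i(S))$ for explicit probability measures $\mu_i$, and aim for additive error $O(\epsilon)$. Integrals, inner products and norms for task $i$ are taken with respect to $\mu_i$.

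For a sufficiently large absolute constant $c$, put
\[
T=\lceil(cn/\epsilon)^8\rceil,\qquad\tau=\epsilon^2/(32\ln T),\qquad\delta=\epsilon\tau .
\]
List $O$ as $o_1,\dots,o_K$, repeating elements if necessary. Let $d_{ij}$ be the indicator of the points of task $i$ that are first covered by $o_j$. Position $j$ is \emph{heavy} for task $i$ if $\int d_{ij}>\tau$. The set $H_i$ of these positions has size at most $1/\tau$.

Keeping the functions $d_{ij}$ attached to their elements, relabel the positions so that all heavy ones come first. The algorithm can then guess $H_1,\dots,H_n$ among $(n/\tau+1)^{n/\tau}$ possibilities.

Let $d_{i0}=\sum_{j\in[K]\setminus H_i}d_{ij}$. The tuple $d_i=(d_{ij})_{j\in H_i\cup\{0\}}$ belongs to the convex set
\[
\mathcal C_i=\Bigl\{(p_{ij})_{j\in H_i\cup\{0\}}:\ p_{ij}\ge0,\ \ \sum_jp_{ij}\le1\text{ pointwise},\ \ \int\sum_jp_{ij}\ge V_i\Bigr\}.
\]
The algorithm maintains a \emph{prediction} $p_i\in\mathcal C_i$, which is initially arbitrary.

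A \emph{run} consists of passes $t=1,\dots,T$. Pass $t$ produces an element $e^t_j$ for every position, together with functions $0\le q^t_{ij}\le\one_{C_i(e^t_j)}$. We write $q^t_{i0}=\sum_{j\in[K]\setminus H_i}q^t_{ij}$. For each map $\sigma:H_i\to[T]$, define the \emph{test}
\[
A_i^t(\sigma)=\prod_{j:\,\sigma(j)<t}\bigl(1-q_{ij}^{\sigma(j)}\bigr)\prod_{j:\,\sigma(j)>t}(1-p_{ij})\cdot
\exp\Bigl(-\frac1T\sum_{t'<t}q^{t'}_{i0}-\frac{T-t}{T}\,p_{i0}\Bigr).
\]
It takes values in $[0,1]$ and is known before pass $t$.

Pass $t$ solves a linear program. Its variables are numbers $z_{je}\ge0$ with $\sum_ez_{je}=1$ for each $j\in[K]$, and functions $y_{ije}$ for $j\in[K]\setminus H_i$. For every task $i$ and every test $A=A_i^t(\sigma)$, the constraints are
\begin{equation}\label{eq:lp}
\begin{aligned}
&z_{je}=0\quad\text{if }j\in H_i\text{ and }\ip{\one_{C_i(e)}}{A}<\ip{p_{ij}}{A}-\delta,\\
&0\le y_{ije}\le z_{je}\one_{C_i(e)},\qquad \textstyle\int y_{ije}\le\tau z_{je},\\
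&Y_i:=\textstyle\sum_{j,e}y_{ije}\le1,\qquad\ip{Y_i}{A}\ge\ip{p_{i0}}{A}-\delta .
\end{aligned}
\end{equation}
If \eqref{eq:lp} is infeasible, then in particular the choice $z_{jo_j}=1$, $y_{ijo_j}=d_{ij}$ fails. Hence some task $i$, index $j\in H_i\cup\{0\}$ and test $A$ satisfy
\begin{equation}\label{eq:mistake}
\ip{p_{ij}-d_{ij}}{A}>\delta .
\end{equation}

\begin{algorithm}[ht]
\caption{\textsc{Predict and Mix}}\label{alg:fast}
\textbf{Input:} Coverage tasks $f_1,\dots,f_n$, targets $V_1,\dots,V_n$, bound $K$, accuracy $\epsilon$\\
\textbf{Output:} Solution set $S$
\begin{enumerate}[itemsep=2pt]
\item Guess $H_1,\dots,H_n$, and choose any $p_i\in\mathcal C_i$.
\item For $t=1,\dots,T$, solve \eqref{eq:lp}.
\begin{enumerate}[itemsep=0pt]
\item If it is infeasible, guess $i,j,A$ as in \eqref{eq:mistake}. Replace $p_{ij}$ by $p_{ij}-\delta A$, project $p_i$ onto $\mathcal C_i$, and restart Step 2.
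\item Otherwise draw $e=e^t_j$ from $(z_{je})_e$, independently for each $j$. Set $q^t_{ij}=\one_{C_i(e)}$ if $j\in H_i$, and $q^t_{ij}=y_{ije}/z_{je}$ if not.
\end{enumerate}
\item Draw a uniformly random map $\sigma:[K]\to[T]$, and return $S=\{e_j^{\sigma(j)}:j\in[K]\}$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Follow a branch of Algorithm~\ref{alg:fast} with correct guesses.

\emph{Running time.} By \eqref{eq:mistake} and $\|A\|\le1$, subtracting $\delta A$ lowers $\|p_i-d_i\|^2$ by at least $2\delta^2-\delta^2$. Projection does not increase it, and initially it is at most $2$. So there are at most $\rho=1+2n/\delta^2$ runs. Each restart branches into at most $n(1/\tau+1)T^{1/\tau}$ cases. The logarithm of the total number of branches is therefore
\[
O(n\delta^{-2}\tau^{-1}\log T)=O_\epsilon(n\log^4n).
\]
Each linear program has size $T^{1/\tau}$ times a polynomial.

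\emph{Three likely events.} The final map $\sigma$ is independent of all runs, so we may imagine it drawn in advance. Write $A_i^t$ for the test given by its restriction to $H_i$.
\begin{enumerate}[label=\bfseries(\alph*),itemsep=2pt]
\item The map $\sigma$ is injective on every $H_i$. This fails with probability at most $n/(\tau^2T)$.
\item In every completed pass, $\ip{q^t_{i0}}{A^t_i}\ge\ip{Y_i}{A^t_i}-\epsilon$ for all $i$. Given the past, the left side is a sum of independent terms in $[0,\tau]$ with mean $\ip{Y_i}{A^t_i}\le1$. By Chernoff's bound, the failure probability is at most $n\rho T\exp(-\epsilon^2/2\tau)$.
\item In every run, $\sum_t\|q^t_{i0}\|^2/(2T^2)\le\epsilon$ for all $i$. Given the past, $\E[(q^t_{i0})^2]\le Y_i+Y_i^2\le2$ pointwise. By Markov's inequality, the failure probability is at most $n\rho/(\epsilon T)$.
\end{enumerate}
Since $\rho=O(n\epsilon^{-6}\ln^2T)$, all three events hold with probability at least $0.9$ when $c$ is large. Assume that they do, and consider the last run.

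\emph{Replacing predictions by selections.} Fix $i$. For $0\le t\le T$, let
\[
W^t=\prod_{j\in H_i:\,\sigma(j)\le t}\bigl(1-q_{ij}^{\sigma(j)}\bigr)\prod_{j\in H_i:\,\sigma(j)>t}(1-p_{ij})\cdot
\exp\Bigl(-\frac1T\sum_{t'\le t}q^{t'}_{i0}-\frac{T-t}{T}\,p_{i0}\Bigr).
\]
We have $W^0\le\exp(-\sum_jp_{ij})\le1-(1-1/\ee)\sum_jp_{ij}$. Hence $\int W^0\le1-(1-1/\ee)V_i$.

If $t=\sigma(j)$ for some $j\in H_i$, then $W^t\le A_i^t(1-q^t_{ij})$ and $W^{t-1}\ge A_i^t(1-p_{ij})-1/T$. The first constraint of \eqref{eq:lp} gives $\int(W^t-W^{t-1})\le\delta+1/T$.

For every other $t$, we have $W^t=A_i^t\exp(-q^t_{i0}/T)$ and $W^{t-1}=A_i^t\exp(-p_{i0}/T)$. Using $1-a\le\ee^{-a}\le1-a+a^2/2$ for $a\ge0$, then \eqref{eq:lp} and \textbf{(b)},
\[
\int(W^t-W^{t-1})\le\frac{\ip{p_{i0}-q^t_{i0}}{A_i^t}}{T}+\frac{\|q^t_{i0}\|^2}{2T^2}\le\frac{\delta+\epsilon}{T}+\frac{\|q^t_{i0}\|^2}{2T^2}.
\]
Summing over $t$, with \textbf{(c)} and $|H_i|\le1/\tau$, yields $\int W^T\le1-(1-1/\ee)V_i+5\epsilon$.

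\emph{Mixing the passes.} Condition only on the runs and on the restriction of $\sigma$ to $H_i$. Let $Z=\prod_{j\in H_i}(1-q_{ij}^{\sigma(j)})$. For sets $J$ of pairs $(j,t)$ with $j\notin H_i$, define
\[
h(J)=\int Z\Bigl(1-\prod_{(j,t)\in J}(1-q^t_{ij})\Bigr).
\]
This function is monotone submodular with marginal returns at most $\tau$. Its multilinear extension at the constant vector $1/T$ is at least $\int Z-\int W^T$.

The set $J_\sigma=\{(j,\sigma(j)):j\notin H_i\}$ takes one uniform pair per position, independently. This is swap rounding of that vector in a partition matroid. By Theorem~\ref{thm:swap}, except with probability $T^{-4}$,
\[
f_i(S)\ge1-\int Z+h(J_\sigma)\ge1-\int W^T-\epsilon .
\]
By a union bound, with probability at least $0.8$ we have $f_i(S)\ge(1-1/\ee)V_i-6\epsilon$ for all $i$.
\end{proof}

\section{Application to Localized Distributional Robustness}\label{sec:dro}

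The objectives of \eqref{eq:worst}--\eqref{eq:soft} all have the form
\[
G(S)=\min_{P\in\Delta_n}\ \sum_iP_if_i(S)+\varphi(P),\qquad\varphi\ge0.
\]
For \eqref{eq:hard}, $\varphi$ is zero on the neighborhood of $Q$ and infinite outside it. We assume that $G(S)$ can be evaluated efficiently. As in the experiments of \cite{KH}, we take the utilities to be normalized.

\begin{corollary}\label{cor:dro}
In the setting of Theorem~\ref{thm:main} or Theorem~\ref{thm:fast}, let the tasks take values in $[0,1]$. For every $\varphi\ge0$, one can find, within the same time bound and with probability at least $2/3$, a set $S\in\sI$ with
\[
G(S)\ge(1-1/\ee-\epsilon)\max_{O\in\sI}G(O)-1/N.
\]
For \eqref{eq:worst}, neither the normalization nor the term $1/N$ is needed.
\end{corollary}
\begin{proof}
Let $O$ be optimal. Round $f_i(O)$ down to a power of $1-\epsilon$ to obtain $V_i$, or set $V_i=0$ if $f_i(O)<1/N$. Since $a^n\le n!\,\ee^a$ for $a\ge0$, the number of possible target vectors is at most
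\[
(3+\epsilon^{-1}\ln N)^n\le\epsilon^{-n}\,n!\,\ee^3N.
\]
Try them all and keep the best output. For the correct vector, $f_i(S)\ge\alpha f_i(O)-1/N$ for all $i$, where $\alpha=(1-\epsilon)(1-1/\ee-\epsilon)$. As $\varphi\ge\alpha\varphi$, this gives $G(S)\ge\alpha G(O)-1/N$. Now rescale $\epsilon$.

For \eqref{eq:worst}, one common target suffices. The optimum lies between $f_i(\{e\})$ and $Nf_i(\{e\})$ for some $i$ and $e$, so polynomially many values need to be tried.
\end{proof}

The ratio depends on neither $Q$, $D$, $R$ nor $\lambda$. For $n=1$ the problem is maximum coverage, so the ratio cannot be improved unless $\mathrm{NP}\subseteq\mathrm{BPP}$ \cite{Feige}.

One might hope that a small radius removes the exponential dependence on $n$. A variant of the hitting-set reduction of \cite{RSOS} shows that it does not.

\begin{proposition}\label{prop:lower}
Fix $R>0$ and $\alpha>0$, and let $D$ be relative entropy. Under the randomized Exponential Time Hypothesis, no algorithm with running time $2^{o(n)}N^{O(1)}$ attains $\alpha\,\mathrm{OPT}-1/N$ for \eqref{eq:hard}. This holds even for explicit coverage tasks in $[0,1]$ under a cardinality constraint.
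\end{proposition}
\begin{proof}
Under the hypothesis, vertex cover on graphs with $n$ edges has no $2^{o(n)}$-time algorithm \cite{IPZ}. Take such a graph with $n$ large, and pad its vertex set to size $N=n^3$. Let $f_i(S)$ indicate that $S$ covers edge $i$, and add a task $f_0\equiv0$. Set $Q_0=q$ and $Q_i=(1-q)/n$, where $q+(1-q)/n=\ee^{-R}$.

If $S$ misses edge $i$, then $Q$ conditioned on $\{0,i\}$ has relative entropy exactly $R$ from $Q$. Hence $G(S)=0$.

If $S$ is a vertex cover, its value under $P$ is $t=1-P_0$. The choice of $q$ gives $\ln(1/q)\ge R+(\ee^R-1)/n$. For $t\le n^{-2}$, the data-processing inequality yields
\[
D(P\|Q)\ge(1-t)\ln\frac{1-t}{q}+t\ln\frac{t}{1-q}\ge R+\frac{\ee^R-1}{n}-O\Bigl(\frac{\log n}{n^2}\Bigr)>R .
\]
Hence $G(S)\ge n^{-2}$. Since $\alpha n^{-2}>1/N$, the algorithm would find a vertex cover of size at most $K$ whenever one exists.
\end{proof}

\section{Conclusion}

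We showed that, for Gram-submodular tasks, one independent set can attain the optimal single-task ratio on all tasks at once, in time whose exponent in $N$ does not depend on the number of tasks. The same ratio follows for the worst-case, constrained and regularized formulations of robustness. For coverage tasks under a cardinality constraint, the required dependence on the number of tasks is $2^{n^{1+o(1)}}$ under the randomized Exponential Time Hypothesis. We have not determined whether a singly exponential dependence suffices for all Gram-submodular tasks, or whether the nearly linear exponent extends to every matroid.

\end{document}
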